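# Pairwise Learning via Regularized Risk Minimization: n² Uncorrelated Pairs Are Worth n log n Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise objectives, such as those of bipartite ranking and AUC maximization, turn $n$ positive and $n$ negative examples into $n^2$ training pairs. Stagewise proximal methods aim at the minimizer of the regularized loss over all of these pairs. In this paper, we ask how many independent pairs they are worth to that minimizer. The most favorable case is when the $n^2$ pair gradients are exactly uncorrelated at every parameter value. For convex $G$-Lipschitz losses and a $\lambda$-strongly convex penalty, we prove that the worst-case excess risk in this case is $\Theta(G^2/(\lambda n\log n))$, although the same data support the rate $G^2/(\lambda n^2)$. More generally, when using all pairs reduces the gradient variance by a factor $\kappa$, the minimizer gains only a factor of order $\log(1+\kappa)$. The upper bound improves the classical stability bound. The lower bound holds in polynomial dimension, and tuning $\lambda$ does not avoid it.

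## 1 Introduction

In pointwise learning, an empirical risk has as many terms as there are independent observations. In pairwise learning, $2n$ observations generate $n^2$ opposite pairs, and it is less clear which number governs generalization.

AlQuabeh and Abdurahimov [1] minimize a regularized pairwise risk by proximal stochastic steps on a growing sample, and draw opposite pairs to reduce the gradient variance. Their stability bound has the number of pairs in its denominator, as if each pair were a separate observation. Such a scaling cannot hold for every loss, because a loss that ignores one argument is a pointwise loss.

That objection relies on correlation between pairs that share an example. Suppose this correlation is small or zero, so that the empirical gradient is as accurate as one computed from $n^2$ independent pairs. *Does the regularized minimizer then generalize as if it had $n^2$ observations?*

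We show that in the worst case it generalizes as if it had $n\log n$ observations. Table 1 compares this with the standard bounds.

**Table 1.** Expected excess regularized risk, in units of $G^2/\lambda$, when pair gradients are uncorrelated.

| Estimator | Reference | Excess risk |
|---|---|---|
| Minimizer on $n$ disjoint pairs | [2, 3] | $O(1/n)$ |
| Minimizer on $n^2$ independent pairs | [2, 3] | $O(1/n^2)$ |
| Minimizer on all pairs, by uniform stability | [4, 5] | $O(1/n)$ |
| **Minimizer on all pairs** | **Theorems 1 and 2** | $\Theta(1/(n\log n))$ |
| Average of half-sample minimizers | Proposition 2 | $O(1/n^2)$ |

### 1.1 Related work

Adaptive sample sizes were analyzed for pointwise losses by Daneshmand et al. [6], and for pairwise losses by Gu et al. [7] and in [1]. The stability argument of Bousquet and Elisseeff [2] was extended to pairs by Agarwal and Niyogi [4], and Lei et al. [5] sharpened the resulting high-probability bounds. Shen et al. [8] proved a minimax lower bound of order $1/n$ for unrestricted strongly convex pairwise losses. None of these bounds improves when the pairs are uncorrelated.

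Clémençon et al. [9] used the Hoeffding decomposition [10] to obtain fast rates for ranking when the first-order variance is small. Their argument requires complexity assumptions on the hypothesis class. The same decomposition underlies work on sampling pairs [11, 12]. Our bounds are dimension-free, and we decompose the minimizer itself, in the manner of Efron and Stein [13].

Unregularized minimization can fail in stochastic convex optimization [3, 14], and gradient descent can be suboptimal [15]. From these works we borrow the use of a maximum of many linear functions to recognize the training sample. In their examples, adding a strongly convex penalty restores the optimal rate. Here the penalized minimizer is itself suboptimal. Jiang and Pananjady [16] study the instance optimality of sample averaging for pointwise problems.

Our comparison estimator is a form of bagging, whose effect on high-order interactions is well known [17, 18]. The localization method of Asi et al. [19] is another way to turn distance bounds into risk bounds. We use the comparison estimator only to show that the loss in rate is due to the minimizer.

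### 1.2 Contributions

- We prove a stability bound for the all-pairs minimizer that improves the classical one by the logarithm of the variance reduction.
- We construct problems that attain this bound at every variance level, including exactly uncorrelated pairs.
- We derive consequences for stagewise training, for the choice of $\lambda$, and for losses on longer tuples.

Section 2 defines the problem and Section 3 states the results. Section 4 describes the hard instance, and Section 5 concludes. Proofs are in the appendix.

## 2 Problem Definition

Let $n\ge2$. Positive examples $x_1,\dots,x_n\sim\mathcal D_+$ and negative examples $y_1,\dots,y_n\sim\mathcal D_-$ are drawn independently. For $w$ in a closed convex set $\mathcal W\subseteq\mathbb R^d$, define

$$L(w)=\mathbb E\,\ell(w;x,y),\qquad L_n(w)=\frac1{n^2}\sum_{i,j}\ell(w;x_i,y_j).$$

The regularized risks are $R=L+\lambda\Omega$ and $R_n=L_n+\lambda\Omega$, where $\lambda>0$. Their minimizers over $\mathcal W$ are $w^*$ and $\hat w$. We study the excess risk $\mathbb E R(\hat w)-R(w^*)$.

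### 2.1 Assumptions and Notations

**Assumption 1 (Lipschitz continuity).** Each $\ell(\cdot;x,y)$ is differentiable, with $\|\nabla\ell(w;x,y)\|\le G$ on $\mathcal W$.

**Assumption 2 (Convexity).** Each $\ell(\cdot;x,y)$ is convex on $\mathcal W$. The penalty $\Omega:\mathcal W\to\mathbb R$ is lower semicontinuous and 1-strongly convex. It may be nonsmooth, as the elastic net is.

**Assumption 3 (First-order variance).** For some $\sigma\in[0,G]$ and every $w\in\mathcal W$,

$$\mathbb E_x\|\mathbb E_y\nabla\ell(w;x,y)-\nabla L(w)\|^2\le\sigma^2,\qquad \mathbb E_y\|\mathbb E_x\nabla\ell(w;x,y)-\nabla L(w)\|^2\le\sigma^2.$$

Assumption 3 always holds with $\sigma=G$. When $\sigma=0$, the $n^2$ pair gradients at any fixed $w$ are uncorrelated. Unlike [1], we assume no bound on the smoothness constant. Put

$$\kappa=\min\{n,\ G^2/\sigma^2\},\qquad N=n\log(1+2\kappa),$$

with $\kappa=n$ when $\sigma=0$. The variance formula for two-sample U-statistics gives

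$$\mathbb E\|\nabla L_n(w)-\nabla L(w)\|^2\le V_n:=\frac{2\sigma^2}{n}+\frac{G^2}{n^2}\le\frac{3G^2}{n\kappa}.\tag{1}$$

Thus the pairs are worth about $n\kappa$ observations for estimating a gradient.

For a random vector $Z$, write $\|Z\|_{L^2}^2=\mathbb E\|Z\|^2$. The Hoeffding decomposition of the minimizer is $\hat w=\sum_A w_A$, where $A$ ranges over subsets of the $2n$ examples. The component $w_A$ depends only on the examples in $A$, and has mean zero in each of them. Distinct components are orthogonal. We set

$$W_k=\sum_{|A|=k}\|w_A\|_{L^2}^2,\qquad 1\le k\le 2n.$$

The letters $c$ and $C$ denote positive absolute constants.

## 3 Methodology

Section 3.1 records what the gradient variance gives directly. Sections 3.2 and 3.3 determine the worst-case risk of $\hat w$, and Section 3.4 draws the consequences.

### 3.1 What the variance predicts

The following bounds are standard.

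**Proposition 1.** *Under Assumptions 1–3, $\mathbb E\|\hat w-w^*\|^2\le V_n/\lambda^2$. If $\nabla L$ is also $B$-Lipschitz, then*

$$\mathbb ER(\hat w)-R(w^*)\le\Big(1+\frac B{2\lambda}\Big)\frac{V_n}\lambda.$$

The factor $B/\lambda$ can be removed by changing the estimator. Let $m=\lfloor n/2\rfloor$. Let $\tilde w$ be the average of the regularized minimizers over all subsamples with $m$ examples from each class.

**Proposition 2.** *Under Assumptions 1–3,*

$$\mathbb ER(\tilde w)-R(w^*)\le\frac{3V_m}\lambda\le\frac{45\,G^2}{\lambda n\kappa}.$$

Proofs in Appendices A.1 and A.6.

### 3.2 Stability

The classical argument replaces one example at a time. We instead resample a random fraction $p$ of the examples and mix over all scales of $p$. This gives a family of constraints on the $W_k$.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\nu$ be a measure on $(0,1)$ with $\int p\,d\nu<\infty$. Put $\delta_k=\int p(1-p)^{k-1}d\nu$ and $b_k=\delta_1+\dots+\delta_k$. Then*

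$$\lambda\sum_k b_kW_k\le\frac Gn\Big(\sum_{k\ge2}k^2\delta_{k-1}^2W_k\Big)^{1/2}+\sigma\Big(\frac2n\sum_k k\,\delta_k^2W_k\Big)^{1/2}.$$

A logarithmic choice of $\nu$ yields the upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\hat w^{\rm new}$ be the minimizer after $x_1$ and $y_1$ are replaced by independent copies. Then*

$$\|\hat w-\hat w^{\rm new}\|_{L^2}\le\frac{12\,G}{\lambda N},\qquad \mathbb ER(\hat w)-R(w^*)\le\frac{12\,G^2}{\lambda N}.$$

Proofs in Appendices A.2 and A.3.

### 3.3 Lower bound

**Theorem 2.** *Let $n\ge2$, $G,D>0$ and $\sigma\in[0,G]$. There is a problem satisfying Assumptions 1–3 in which $\mathcal W$ is the ball of radius $D$ in dimension at most $n^C$, the loss is infinitely differentiable, $\Omega(w)=\frac12\|w\|^2$, and the following holds. With probability at least $0.99$, simultaneously for all $0<\lambda\le G/D$,*

$$R(\hat w)-R(w^*)\ \ge\ L(\hat w)-L(0)\ \ge\ \frac1{2000}\min\Big\{\frac{G^2}{\lambda N},\ GD\Big\}.$$

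The construction is in Section 4 and the proof is in Appendix A.5.

**Remark 1.** Taking $D=G/\lambda$ shows that, over all problems satisfying Assumptions 1–3,

$$\sup\ \big[\mathbb ER(\hat w)-R(w^*)\big]=\Theta\Big(\frac{G^2}{\lambda\,n\log(1+2\min\{n,G^2/\sigma^2\})}\Big).$$

- At $\sigma=0$, the minimizer can be worse than $\tilde w$ by a factor of order $n/\log n$.
- By Proposition 1, such a gap requires a condition number $B/\lambda$ that grows with $n$. It is therefore invisible in asymptotics for a fixed smooth problem.

### 3.4 Consequences for training

The rate carries over to any method that solves the final empirical problem accurately, whatever its earlier stages or its sampling distribution.

**Corollary 1.** *Let Assumptions 1–3 hold, and let an algorithm return $w^{\rm out}\in\mathcal W$ with $\mathbb E[R_n(w^{\rm out})-R_n(\hat w)]\le\epsilon$. Then*

$$\mathbb ER(w^{\rm out})-R(w^*)\le\frac{12G^2}{\lambda N}+\epsilon+2G\sqrt{2\epsilon/\lambda}.$$

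*On the problem of Theorem 2 with $D=G/\lambda$,*

$$\mathbb ER(w^{\rm out})-R(w^*)\ge\frac{G^2}{4000\,\lambda N}-G\sqrt{2\epsilon/\lambda}.$$

The two bounds have the same order when $\epsilon\le cG^2/(\lambda N^2)$. Next, suppose that the penalty is only a device and the goal is to minimize $L$.

**Corollary 2.** *Let Assumptions 1–3 hold, with $\Omega=\frac12\|\cdot\|^2$ and $\mathcal W$ contained in the ball of radius $D$ about the origin. The choice $\lambda=G/(D\sqrt N)$ gives $\mathbb EL(\hat w)-\min_{\mathcal W}L\le13GD/\sqrt N$. Conversely, there is such a problem on which, with probability at least $0.99$,*

$$L(\hat w)-\min_{\mathcal W}L\ge c\,GD/\sqrt N\qquad\text{for every }\lambda>0.$$

So for $\sigma=0$, even the best point on the regularization path can have error of order $GD/\sqrt{n\log n}$. By Proposition 2, $\tilde w$ attains $O(GD/n)$ with $\lambda=G/(Dn)$.

Finally, consider a loss of $r$ arguments, each drawn from its own sample of size $n$. Call it *completely degenerate* if averaging $\nabla\ell$ over any one argument gives $\nabla L$.

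**Corollary 3.** *For fixed $r\ge3$, the worst-case excess risk of the regularized minimizer over completely degenerate losses satisfying Assumptions 1 and 2 is $\Theta_r(G^2/(\lambda n^{r/2}))$.*

Proofs in Appendix A.7.

**Remark 2.** The effective sample sizes for $r=1$, $r=2$ and $r\ge3$ are $n$, $n\log n$ and $n^{r/2}$. All three have the order of $\sum_{k\le n}(n/k)^{r/2}$. Pairs are the critical case, where this sum is harmonic.

## 4 A Hard Instance

### 4.1 Problem Formulation

By scaling, take $G=D=1$. Both classes are uniform on $[M]$, where $M$ will be a large power of $n$. Let $\mathcal T$ be the family of rectangles $T=I\times J$ with $I,J\subseteq[M]$ and $|I|=|J|=n$. A sample without repetitions in either class determines such a rectangle.

For $T=I\times J$, define the unit vectors $\alpha=\mathbf 1_I/\sqrt n$ and $\beta=\mathbf 1_J/\sqrt n$. For any $x\in[M]$ and $1\le k\le n$, put

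$$\alpha^{(k,x)}=\frac{\sqrt n}{k}\sum_{i=1}^k\alpha^{\otimes(i-1)}\otimes\mathbf 1_{\{x\}}\otimes\alpha^{\otimes(k-i)},$$

and define $\beta^{(k,y)}$ in the same way.

Let $s=\lfloor n\sigma^4/2\rfloor$. The case $s=0$ contains the main idea. For $1\le k\le n$ and any pair $e=(x,y)\in[M]^2$, define:

| | $\phi_k(T)$ | $\psi_k(T,e)$ | $\omega_k$ |
|---|---|---|---|
| $k\le s$ | $\alpha^{\otimes k}$ | $\alpha^{(k,x)}$ | $1/\sqrt{nk}$ |
| $k>s$ | $\alpha^{\otimes k}\otimes\beta^{\otimes(k-s)}$ | $\alpha^{(k,x)}\otimes\beta^{(k-s,y)}$ | $1/\sqrt{k(k-s)}$ |

Different levels $k$ lie in orthogonal summands of the parameter space. Set

$$\Lambda=\sum_{k=1}^n\omega_k,\qquad a_k=\sqrt{\omega_k}\ \ (k<n),\qquad a_n=\sqrt\Lambda,\qquad F_k=\sum_{j=k}^na_j^2,\qquad \gamma=\frac1{20\Lambda^{3/2}},$$

with $F_{n+1}=0$. Finally, let $v_T=\sum_k a_k\phi_k(T)$ and

$$g_{T,e}=\frac\gamma n\sum_{k=1}^n\frac{F_{k+1}\phi_k(T)-F_k\psi_k(T,e)}{a_k}+\gamma\Lambda^{3/2}\big(\phi_n(T)-\psi_n(T,e)\big).\tag{2}$$

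The loss will be a small perturbation of

$$H(w;e)=\max_{T\in\mathcal T}\langle g_{T,e},w\rangle.$$

### 4.2 Properties

Write $g_{T,e}=P_T-U_{T,x}-Q_{T,e}$. Here $P_T$ collects the $\phi$ terms of (2), $U_{T,x}$ collects the $\psi$ terms with $k\le s$, and $Q_{T,e}$ collects the remaining $\psi$ terms.

**Lemma 2.** *We have $1\le\Lambda\le4\log(1+2\kappa)$ and $\Lambda\le\|v_T\|^2\le2\Lambda$. Moreover, for all $S,T\in\mathcal T$:*

*(a) The vectors $g_{T,e}$, $P_T$, $Q_{T,e}$ and $U_{T,x}+Q_{T,e}$ have norm at most $1/2$, and $\|U_{T,x}\|\le\sigma/2$.*

*(b) $n^{-2}\sum_{e\in S}g_{S,e}=-\gamma v_S/n$.*

*(c) If $e\in S$, then $\langle g_{T,e},v_S\rangle\le-\gamma\|v_S\|^2/n$.*

*(d) If $e=(x,y)$ and $x$ is not a row of $S$, then $\langle g_{S,e},v_S\rangle\ge\gamma\Lambda^2$.*

Proof in Appendix A.4.

Parts (b) and (c) place the minimizer for the sample $S$ on the ray through $v_S$. Part (d) says that new pairs have a large loss on this ray. The vector $Q_{T,e}$ is supported on coordinates that involve both $x$ and $y$. It therefore nearly vanishes when either example is averaged out, which is why the first-order variance is small.

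## 5 Conclusions

We determined, up to absolute constants, the worst-case excess risk of the regularized all-pairs minimizer at every level of first-order variance. A reduction of the gradient variance by a factor $\kappa$ improves this risk by a factor of order $\log(1+\kappa)$. Averaging half-sample solutions recovers the full factor.

The results concern general convex losses and balanced classes. They do not assert that a particular AUC surrogate is hard, and Corollary 1 does not cover iterates stopped far from the empirical optimum. The sharp rates for early stopping and for unequal class sizes are not settled here.

## Appendix

### A.1 Proof of Proposition 1

Let $\zeta=\nabla L_n(w^*)-\nabla L(w^*)$. The optimality condition for $w^*$ shows that it also minimizes $R_n-\langle\zeta,\cdot\rangle$. Adding the quadratic growth inequalities of this function and of $R_n$ gives

$$\lambda\|\hat w-w^*\|^2\le\langle\zeta,w^*-\hat w\rangle.$$

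The first claim follows from (1). For the second, use $R_n(\hat w)\le R_n(w^*)$, smoothness of $L$ and convexity of $L_n$:

$$R(\hat w)-R(w^*)\le(L-L_n)(\hat w)-(L-L_n)(w^*)\le\|\zeta\|\,\|\hat w-w^*\|+\tfrac B2\|\hat w-w^*\|^2.\tag{3}$$

Now take expectations. ∎

### A.2 Proof of Lemma 1

Both sides are homogeneous of degree one in $\nu$. By restricting $\nu$ to $[\epsilon,1)$, normalizing, and letting $\epsilon\to0$, we may assume that $\nu$ is a probability measure. All expectations below are finite, because $\hat w$ is within $G/\lambda$ of the minimizer of $\Omega$ and $\Omega(\hat w)-\min\Omega\le G^2/\lambda^2$.

**Step 1: comparison with a resampled mean.** Draw $p\sim\nu$, and independently replace each example by a fresh copy with probability $p$. Let $w'$ be the new minimizer, and let $\bar w$ be its conditional mean given the original sample. Strong convexity gives

$$R_n(\bar w)\ge R_n(\hat w)+\tfrac\lambda2\|\bar w-\hat w\|^2,\qquad \mathbb E\Omega(\bar w)\le\mathbb E\Omega(w')-\tfrac12\mathbb E\|w'-\bar w\|^2.$$

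The vectors $w'$ and $\hat w$ have the same law, and the two mean squared distances sum to $\mathbb E\|w'-\hat w\|^2$. Hence

$$\mathbb E[L_n(\bar w)-L_n(\hat w)]\ge\tfrac\lambda2\,\mathbb E\|w'-\hat w\|^2.$$

Given $p$, resampling multiplies $w_A$ by $(1-p)^{|A|}$ in conditional mean. Since $b_k=\int(1-(1-p)^k)\,d\nu$, we get $\frac12\mathbb E\|w'-\hat w\|^2=\sum_kb_kW_k$. Put $f=\ell(\cdot;x_1,y_1)$. Both $\hat w$ and $\bar w$ are symmetric within each class, so

$$\lambda\sum_kb_kW_k\le\mathbb E[f(\bar w)-f(\hat w)].\tag{4}$$

**Step 2: isolating the pair.** Define

$$K_p=\sum_A(1-p)^{|A\setminus\{x_1,y_1\}|}\,w_A=O_p+X_p+Y_p+\Delta_p.$$

The four parts collect the sets $A$ containing, respectively, neither of $x_1,y_1$, only $x_1$, only $y_1$, and both.

The vector $K_p$ is the conditional mean of the minimizer when $x_1,y_1$ are kept and every other example is resampled with probability $p$. The vector $O_p$ is the same mean when $x_1,y_1$ are both replaced. Thus $K_p,O_p\in\mathcal W$, and Jensen's inequality gives

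$$\mathbb Ef(K_p)\le\mathbb Ef(\hat w).\tag{5}$$

Put $\bar p=\int p\,d\nu$, $O=\bar p^{-1}\int pO_p\,d\nu$ and $K=\bar p^{-1}\int pK_p\,d\nu$. Comparing the coefficients of each $w_A$ shows that

$$\bar w=\int(1-p)K_p\,d\nu+\bar p\,O-\Delta',\qquad \Delta'=\int p(1-p)\Delta_p\,d\nu.$$

The first two terms form a convex combination of points of $\mathcal W$. Therefore

$$f(\bar w)\le\int(1-p)f(K_p)\,d\nu+\bar pf(O)+G\|\Delta'\|.$$

Convexity also gives $f(O)\le f(K)-\langle\nabla f(O),K-O\rangle$ and $\bar pf(K)\le\int pf(K_p)\,d\nu$. Let $X,Y,\Delta$ be the integrals of $pX_p,pY_p,p\Delta_p$ against $\nu$, so that $\bar p(K-O)=X+Y+\Delta$. Using (5),

$$\mathbb E[f(\bar w)-f(\hat w)]\le G\|\Delta'\|_{L^2}-\mathbb E\langle\nabla f(O),X+Y+\Delta\rangle.\tag{6}$$

**Step 3: using the variance assumption.** The point $O$ does not depend on $x_1$ or $y_1$. The vector $X$ does not depend on $y_1$ and has mean zero in $x_1$. Hence

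$$|\mathbb E\langle\nabla f(O),X\rangle|=\big|\mathbb E\langle\mathbb E_y\nabla\ell(O;x_1,y)-\nabla L(O),\,X\rangle\big|\le\sigma\|X\|_{L^2},\tag{7}$$

and likewise for $Y$. The right side of (6) is thus at most

$$G\big(\|\Delta'\|_{L^2}+\|\Delta\|_{L^2}\big)+\sigma\big(\|X\|_{L^2}+\|Y\|_{L^2}\big).$$

A component of order $k$ has coefficient $\delta_k$ in $X$, $Y$ and $\Delta'$, and coefficient $\delta_{k-1}\ge\delta_k$ in $\Delta$. A set with $i$ positives and $j$ negatives, where $i+j=k$, contains a fraction $ij/n^2\le k^2/(4n^2)$ of the pairs. By symmetry,

$$\|\Delta'\|_{L^2}^2\le\|\Delta\|_{L^2}^2\le\sum_{k\ge2}\frac{k^2}{4n^2}\delta_{k-1}^2W_k,\qquad \|X\|_{L^2}^2+\|Y\|_{L^2}^2\le\sum_k\frac kn\delta_k^2W_k.$$

Together with (4), this proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $p_0=\kappa/n\le1$, and take $d\nu=\log(p_0/p)\,dp/p$ on $(0,p_0)$. Integration by parts gives

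$$k\delta_k=h_k:=\int_0^{p_0}\frac{1-(1-p)^k}{p}\,dp.$$

We have $h_0=0$ and $0\le h_k-h_{k-1}=\int_0^{p_0}(1-p)^{k-1}dp\le1/k$. Therefore

$$h_k^2=\sum_{j\le k}(h_j^2-h_{j-1}^2)\le\sum_{j\le k}\frac{2h_j}j=2b_k.\tag{8}$$

For $k\ge2$, it follows that $k^2\delta_{k-1}^2\le4h_{k-1}^2\le8b_k$. The sequence $\delta_k$ decreases from $\delta_1=p_0$, so also $k\delta_k^2\le p_0b_k$.

Put $\mathcal E=\sum_kb_kW_k$. Since $\sigma^2p_0/n\le G^2/n^2$, Lemma 1 gives $\lambda\mathcal E\le(\sqrt8+\sqrt2)(G/n)\sqrt{\mathcal E}$. Hence

$$\mathcal E\le\frac{18G^2}{\lambda^2n^2}.$$

Because $\delta_k$ decreases, $b_k\ge kb_{2n}/(2n)$. The inequality $1-e^{-t}\ge t/(1+t)$ gives

$$h_{2n}\ge\int_0^{2\kappa}\frac{1-e^{-t}}t\,dt\ge\log(1+2\kappa).$$

Replacing $x_1,y_1$ affects only the components that contain one of them. Using (8),

$$\mathbb E\|\hat w-\hat w^{\rm new}\|^2\le2\sum_k\frac knW_k\le\frac{4\mathcal E}{b_{2n}}\le\frac{8\mathcal E}{h_{2n}^2}\le\frac{144\,G^2}{\lambda^2N^2}.$$

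Finally, $\mathbb ER_n(\hat w)\le R(w^*)$, and

$$\mathbb E[L(\hat w)-L_n(\hat w)]=\mathbb E[\ell(\hat w^{\rm new};x_1,y_1)-\ell(\hat w;x_1,y_1)]\le G\|\hat w-\hat w^{\rm new}\|_{L^2}.$$

These two facts give the risk bound. ∎

### A.4 Proof of Lemma 2

Each $\omega_k$ is at least $1/n$, so $\Lambda\ge1$. Since $s\le n/2$,

$$\sum_{k\le s}\omega_k\le2\sqrt{s/n}\le\sqrt2.$$

Splitting the remaining sum at $j=s+1$ gives

$$\sum_{k>s}\omega_k\le\sum_{j=1}^n\frac1{\sqrt{j(j+s)}}\le2+\log\frac n{s+1}.$$

Now $n/(s+1)\le2\kappa^2$, and $(1+2\kappa)^2\ge9\kappa$ for $\kappa\ge1$. Thus $\Lambda\le4.2+2\log\kappa\le4\log(1+2\kappa)$. Also $\|v_T\|^2=F_1\in[\Lambda,2\Lambda]$.

**(a)** The $k$ summands in $\alpha^{(k,x)}$ are unit vectors whose mutual inner products are at most $1/n$. Hence

$$\|\alpha^{(k,x)}\|^2\le n/k+1\le2n/k.$$

It follows that $\|\psi_k\|\le2n\omega_k$, while $\|\phi_k\|=1\le n\omega_k$. Since $F_k\le2\Lambda$ and $a_k^2\ge\omega_k$, level $k$ of the first term of (2) has norm at most $6\gamma\Lambda\sqrt{\omega_k}$. By orthogonality, the whole first term has norm at most $6\gamma\Lambda^{3/2}$.

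The second term has norm at most $(1+2\sqrt2)\gamma\Lambda^{3/2}$, because $\omega_n\le\sqrt2/n$. The total is at most $10\gamma\Lambda^{3/2}=1/2$. These estimates also apply to any subcollection of the terms. Lastly,

$$\|U_{T,x}\|^2\le16\gamma^2\Lambda^2\sum_{k\le s}\omega_k\le0.08\sqrt{s/n}\le\sigma^2/4.$$

**(b)** The average of $\alpha^{(k,x)}$ over $x\in I$ is $\alpha^{\otimes k}$, and similarly for $\beta$. So the average of $\psi_k(S,e)$ over $e\in S$ is $\phi_k(S)$. Now use $F_{k+1}-F_k=-a_k^2$.

**(c)** If $S$ has row set $I'$ and row vector $\alpha'$, then

$$\langle\alpha^{(k,x)},\alpha'^{\otimes k}\rangle=\langle\alpha,\alpha'\rangle^{k-1}\,\mathbf 1\{x\in I'\},\tag{9}$$

and similarly for columns. Put $c_0=1$ and $c_k=\langle\phi_k(T),\phi_k(S)\rangle$. This sequence is nonincreasing. For $e\in S$, (9) gives $\langle\psi_k(T,e),\phi_k(S)\rangle=c_{k-1}$. Therefore

$$\langle g_{T,e},v_S\rangle=\frac\gamma n\sum_{k=1}^n(F_{k+1}c_k-F_kc_{k-1})+\gamma\Lambda^2(c_n-c_{n-1})\le-\frac{\gamma F_1}n,$$

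because the sum telescopes.

**(d)** By (9), every $\psi$ term is orthogonal to $v_S$. The $\phi$ terms contribute nonnegative amounts, and the last one contributes $\gamma\Lambda^2$. ∎

### A.5 Proof of Theorem 2

Take $G=D=1$. Call a quantity *negligible* if its absolute value is at most $n^CM^{-c}$, uniformly in all other parameters. At the end we take $M$ to be a sufficiently large fixed power of $n$.

**Step 1: averaging and dimension reduction.** Let $\Pi_y$ project onto the basis tensors in which $y$ occurs in a negative-class position. Each basis tensor has at most $n$ such positions, so $\sum_y\|\Pi_yz\|^2\le n\|z\|^2$. Also $Q_{T,(x,y)}$ lies in the range of $\Pi_y$. Thus, for any $x$, any rectangles $T(y)$ and any signs $\xi(y)$,

$$\big\|\mathbb E_y\,\xi(y)\,Q_{T(y),(x,y)}\big\|\le\sup_{\|z\|\le1}\mathbb E_y\|\Pi_yz\|\le\sqrt{n/M}.\tag{10}$$

The same bound holds for averages of $Q$ over $x$, and for averages of $U$ over $x$.

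We use the Johnson–Lindenstrauss lemma [20] in the following form. Given $q$ vectors of norm at most one, there is a linear map into dimension $O(\epsilon^{-2}\log q)$ that changes their inner products and squared norms by at most $\epsilon$. Apply it with $\epsilon=1/M$ to all vectors $P_T$, $U_{T,x}$, $Q_{T,e}$ and $v_T/\|v_T\|$. There are at most $4M^{2n+2}$ of them, so the dimension becomes $O(nM^2\log M)$. We keep the same names for the images.

Lemma 2(b) remains exact, by linearity. The other parts of Lemma 2 hold up to negligible errors. The squared norm in (10) is an average of signed inner products, so it increases by at most $1/M$. Put $\rho=\sqrt{2n/M}$. Choosing the maximizing rectangles and signs shows that, for every $\|z\|\le1$,

$$\mathbb E_y\max_T|\langle Q_{T,e},z\rangle|\le\rho,\qquad \mathbb E_x\max_T|\langle Q_{T,e},z\rangle|\le\rho,\qquad \mathbb E_x\max_T|\langle U_{T,x},z\rangle|\le\rho.\tag{11}$$

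These bounds hold for every value of the example that is not averaged.

**Step 2: smoothing.** Let $\tau=M^{-1/8}$, and use the standard log-sum-exp smoothing

$$f(w;e)=\tau\log\sum_T\exp\frac{\langle g_{T,e},w\rangle}\tau,\qquad f_0(w)=\tau\log\sum_T\exp\frac{\langle P_T,w\rangle}\tau.$$

The function $f$ is convex and smooth, and its gradient norm exceeds $1/2$ by at most a negligible amount. Also $|f-H|\le\tau\log|\mathcal T|\le2n\tau\log M$, which is negligible.

Put $u=f-f_0$ and $\varepsilon_e(z)=\max_T|\langle g_{T,e}-P_T,z\rangle|$. Let $\pi^e$ and $\pi^0$ be the softmax weights of $f$ and $f_0$ at $w$. Differentiating the weights along the segment between the two score vectors gives

$$\|\pi^e-\pi^0\|_1\le2\varepsilon_e(w)/\tau.\tag{12}$$

**Step 3a: the loss when $s=0$.** Here $U=0$. Let $w\in\mathcal W$ and let $z$ be a unit vector. The first derivative of $f$ in direction $z$ is the $\pi^e$-mean of $\langle g_{T,e},z\rangle$. The second derivative is the corresponding variance divided by $\tau$. The same formulas hold for $f_0$, with $\pi^0$ and $P_T$.

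All these inner products lie in $[-1,1]$. Hence (12) yields

$$\max\{|u|,\ |\partial_zu|,\ |\partial_z^2u|\}\le6\tau^{-2}\big(\varepsilon_e(w)+\varepsilon_e(z)\big).$$

By (11), the values, gradient norms and Hessian operator norms of $\mathbb E_xu$ and $\mathbb E_yu$ on $\mathcal W$ are at most $\eta=12\rho/\tau^2$. This quantity is negligible. Define

$$\ell=f-\mathbb E_xu-\mathbb E_yu+\eta\|w\|^2.$$

The quadratic term makes the Hessian positive semidefinite on $\mathcal W$. For large $M$, the gradient norm is at most one. Moreover,

$$\mathbb E_x\ell=\mathbb E_y\ell=f_0-\mathbb E_{x,y}u+\eta\|w\|^2,$$

which depends on neither example. So Assumption 3 holds with first-order variance exactly zero.

**Step 3b: the loss when $s\ge1$.** Here $\sigma\ge n^{-1/4}$, and we take $\ell=f$. Write

$$\nabla f-\nabla f_0=\sum_T(\pi_T^e-\pi_T^0)P_T-\sum_T\pi_T^eU_{T,x}-\sum_T\pi_T^eQ_{T,e}.$$

We bound the three terms in turn.

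- We have $\varepsilon_e(w)\le1$ and $\mathbb E\,\varepsilon_e(w)\le2\rho$. By (12), the first term has $L^2$ norm at most $2\sqrt{2\rho}/\tau$, which is negligible.
- The second term has norm at most $\sigma/2$, up to a negligible error.
- By (11), the average of the third term over either example has norm at most $\rho$.

For large $M$, both $\mathbb E_x\nabla f$ and $\mathbb E_y\nabla f$ are therefore within $\sigma$, in $L^2$, of the constant vector $\nabla f_0(w)$. The mean minimizes mean squared distance, so Assumption 3 holds.

In both cases Assumptions 1 and 2 hold, and $\ell-H$ is negligible on $\mathcal W$.

**Step 4: locating the minimizer.** With probability at least $1-n^2/M\ge0.99$, neither class contains a repeated example, and the sample is a rectangle $S\in\mathcal T$. Work on this event. Let $H_n$ be the average of $H(\cdot;e)$ over $e\in S$, and put

$$\lambda'=\max\{\lambda,\ \gamma\|v_S\|/n\},\qquad w^\circ=\frac{\gamma}{\lambda'n}\,v_S\in\mathcal W.$$

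Lemma 2(b) gives $H_n(w)\ge-\lambda'\langle w^\circ,w\rangle$ for every $w$. Lemma 2(c) gives equality at $w^\circ$, up to a negligible error. If $\lambda'>\lambda$, then $\|w^\circ\|=1$, so in all cases $(\lambda'-\lambda)(\|w^\circ\|^2-\|w\|^2)\ge0$ on $\mathcal W$. Completing the square shows that, for $w\in\mathcal W$,

$$\Big[H_n(w)+\tfrac\lambda2\|w\|^2\Big]-\Big[H_n(w^\circ)+\tfrac\lambda2\|w^\circ\|^2\Big]\ge\tfrac{\lambda'}2\|w-w^\circ\|^2-\text{negligible}.$$

Now $L_n-H_n$ is negligible, and $1/\lambda'$ is at most a polynomial in $n$. Hence $\|\hat w-w^\circ\|$ is negligible, uniformly in $\lambda$.

**Step 5: the risk.** A fresh $x$ is a row of $S$ with probability $n/M$. We have $|H|\le1$ on $\mathcal W$ and $H(0;e)=0$. By Lemma 2(d), up to a negligible error,

$$L(\hat w)-L(0)\ge\frac{\gamma^2\Lambda^2}{\lambda'n}=\min\Big\{\frac1{400\lambda n\Lambda},\ \frac{\sqrt\Lambda}{20\|v_S\|}\Big\}\ge\min\Big\{\frac1{1600\lambda N},\ \frac1{30}\Big\}.$$

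For $\lambda\le1$, the right side is at least an inverse polynomial in $n$. Taking $M$ to be a large fixed power of $n$ absorbs the error and keeps the dimension polynomial. Finally, $R(\hat w)\ge L(\hat w)$ and $R(w^*)\le R(0)=L(0)$. ∎

### A.6 Proof of Proposition 2

Let $\hat w_m$ be the minimizer on $m$ examples from each class. In this proof, $w_A$ denotes its Hoeffding component evaluated on the examples in $A$. By symmetry, this does not depend on the subsample containing $A$. If $A$ has $i$ positives and $j$ negatives, put $W_{ij}=\binom mi\binom mj\|w_A\|_{L^2}^2$. Proposition 1 gives

$$\Sigma:=\sum_{(i,j)\ne(0,0)}W_{ij}=\mathbb E\|\hat w_m-\mathbb E\hat w_m\|^2\le V_m/\lambda^2.$$

A random subsample contains $A$ with probability

$$\theta_A=\frac{\binom mi\binom mj}{\binom ni\binom nj}\le2^{-i-j},$$

so $\tilde w=\sum_A\theta_Aw_A$.

Draw a fresh pair $x_0,y_0$. Let $K$ be the average minimizer over subsamples consisting of $x_0,y_0$ and $m-1$ original examples from each class. With $\theta'_A=(1-i/m)(1-j/m)\theta_A$, we have $K-\tilde w=\Gamma+X+Y+\Delta$, where

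$$\Gamma=\sum_A(\theta'_A-\theta_A)w_A,\qquad X=\sum_A\theta'_Aw_{A\cup\{x_0\}},\qquad \Delta=\sum_A\theta'_Aw_{A\cup\{x_0,y_0\}},$$

and $Y$ is defined like $X$. Orthogonality and $\binom{m-1}i=\frac{i+1}m\binom m{i+1}$ give

$$\|\Gamma\|_{L^2}^2\le\sum_{i,j}\frac{(i+j)^2}{2^{i+j}m^2}W_{ij}\le\frac{9\Sigma}{8m^2},\qquad \|X\|_{L^2}^2\le\sum_{i,j}\frac{i+1}{2^{i+j}m}W_{i+1,j}\le\frac\Sigma m,$$

$$\|\Delta\|_{L^2}^2\le\sum_{i,j}\frac{(i+1)(j+1)}{2^{i+j}m^2}W_{i+1,j+1}\le\frac\Sigma{m^2}.$$

The bound for $Y$ is the same as for $X$.

Let $f=\ell(\cdot;x_0,y_0)$. Jensen's inequality and symmetry give

$$\mathbb Ef(K)+\lambda\mathbb E\Omega(\tilde w)\le\mathbb ER_m(\hat w_m)\le R(w^*).$$

Also $\mathbb EL(\tilde w)=\mathbb Ef(\tilde w)\le\mathbb Ef(K)-\mathbb E\langle\nabla f(\tilde w),K-\tilde w\rangle$. Since $\tilde w$ is independent of $x_0,y_0$, the argument of (7) applies to $X$ and $Y$. Therefore

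$$\mathbb ER(\tilde w)-R(w^*)\le\Big(\frac{2.1\,G}m+\frac{2\sigma}{\sqrt m}\Big)\sqrt\Sigma\le\frac{3V_m}\lambda.$$

Finally, $m\ge n/3$ gives $V_m\le15G^2/(n\kappa)$. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** Strong convexity gives $\mathbb E\|w^{\rm out}-\hat w\|\le\sqrt{2\epsilon/\lambda}$. The upper bound follows from Theorem 1, because $R-R_n$ is $2G$-Lipschitz. On the problem of Theorem 2,

$$R(w^{\rm out})-R(w^*)\ge L(\hat w)-L(0)-G\|w^{\rm out}-\hat w\|.$$

Use this on the event of that theorem, and use nonnegativity of the excess risk elsewhere. ∎

**Corollary 2.** The upper bound follows from Theorem 1 and $R(w^*)\le\min_{\mathcal W}L+\lambda D^2/2$.

For the lower bound, start from the problem of Theorem 2. Append a coordinate $t\in[-D,D]$ with deterministic loss $-Gt/(2\sqrt N)$. The minimization separates, and the excess risks of the two parts are nonnegative and add.

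- If $\lambda\le G/(D\sqrt N)$, the original part contributes at least $GD/(2000\sqrt N)$.
- Otherwise the minimizer has $t\le D/2$, and the new coordinate contributes at least $GD/(4\sqrt N)$.

Running this construction with $(G/2,D/2,\sigma/2)$ leaves $N$ unchanged and meets the stated bounds on the gradient and the domain. ∎

**Corollary 3.** Complete degeneracy makes the $n^r$ gradients uncorrelated, so (1) holds with $V_n=G^2/n^r$. The first inequality in (3) and the distance bound of Proposition 1 give excess risk at most $2G^2/(\lambda n^{r/2})$.

For the lower bound, use Section 4 with $s=0$ and with $r$ tensor factors in $\phi_k$ and $\psi_k$. Put $\omega_k=n^{-1}(n/k)^{r/2}$. Then

$$\|\psi_k\|\le2^{r/2}n\omega_k,\qquad 1\le\Lambda\le3n^{r/2-1}.$$

Lemma 2(a) holds with $\gamma=c_r\Lambda^{-3/2}$ for a small enough $c_r>0$. The proofs of parts (b)–(d) are unchanged, and (11) holds for the average $\mathbb E_i$ over each argument $i$. In Step 3a, define

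$$\ell=f_0+\prod_{i=1}^r(\mathrm{Id}-\mathbb E_i)\,u+2^r\eta\|w\|^2.$$

This loss is completely degenerate. Each of the $2^r-1$ correction terms has value, gradient and Hessian bounded by $\eta$. So $\ell$ is convex and 1-Lipschitz on $\mathcal W$, and it differs negligibly from $H$. Steps 4 and 5 with $\lambda=1$ give excess risk $\Omega_r(1/(n\Lambda))=\Omega_r(n^{-r/2})$. Rescaling with $D=G/\lambda$ completes the proof. ∎
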